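\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
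\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bo}{\mathbf{o}}\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bs}{\mathbf{s}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\one}{\mathbf{1}}\newcommand{\zero}{\mathbf{0}}
\newcommand{\bphi}{\bm{\phi}}\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\balpha}{\bm{\alpha}}\newcommand{\bbeta}{\bm{\beta}}

\title{Linear Separation via Least Squares: A Tight Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms that separate $n$ labelled points with margin $\gamma$ are usually compared by how many updates they make. The Perceptron needs $1/\gamma^2$ and the Optimistic Perceptron about $1/\gamma$. Interior point methods, which solve a weighted least-squares problem on each update, need $O(\sqrt n\log\frac n\gamma)$, a rate that goes back to 1988. Can a more inventive choice of least-squares problems beat it? We prove that for deterministic algorithms it cannot. With arbitrary weight matrices, exact answers and unlimited computation between updates, the optimal number of updates is $\Theta(\min\{n,\sqrt n\log\frac1\gamma\})$ for every $\gamma\le\frac1n$. For larger margins it is $\min\{\gamma^{-2/3},\sqrt n\}$ up to logarithmic factors. It follows that the classical $\sqrt n\log\frac1\epsilon$ bound for linear programming is optimal in this model, logarithm included. The same argument shows that the known numbers of linear solves for $\ell_p$ regression, such as $n^{1/3}$ for $p=1$ and $p=\infty$, have optimal exponents. All of the bounds are unconditional.
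\end{abstract}

\section{Introduction}
The cost of finding a linear separator has been counted in updates since \citet{novikoff} proved that the Perceptron of \citet{rosenblatt} makes at most $1/\gamma^2$ of them. Progress has come from letting each update do more. When an update may average the examples, $\tilde O(1/\gamma)$ updates suffice \citep{soheili,yu}, and the Optimistic Perceptron of \citet{hanashiro} attains this rate with a particularly simple rule. \citet{kos} lowered the count to $\tilde O(\gamma^{-2/3})$, which is optimal for matrix-vector products \citep{ks}; see \citet{wufang} for randomized lower bounds on the associated game. Stronger updates solve a weighted least-squares problem, as in the Second Order Perceptron \citep{secondorder}, iteratively reweighted least squares and interior point methods. With these, \citet{renegar88} solved linear programs with $n$ constraints in $O(\sqrt n\log\frac1\epsilon)$ steps. \citet{leesidford} replaced $n$ by the dimension, up to logarithmic factors, but the square root has remained.

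The evidence that this square root is necessary concerns particular methods. There are lower bounds on barrier parameters \citep{nn}, on long-step primal-dual algorithms \citep{toddye}, and on algorithms that stay near a central path \citep{deza,abgj,agv}. These leave open whether a different use of the same linear systems could be faster. The recent drop from $1/\gamma$ to $\gamma^{-2/3}$ shows that such a gain can go unnoticed for twenty years. In this work we rule it out for deterministic algorithms. We show that any of them that reaches the data through weighted least-squares solves and matrix-vector products needs $\Omega(\sqrt n\log\frac1\gamma)$ of these operations when $\gamma\le\frac1n$, up to the point where it could have read all $n$ examples. To our knowledge, this is the first lower bound that matches the interior point rate without restricting how the systems are chosen or how their solutions are used.

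Our proof is a resisting oracle in the sense of \citet{ny}. The usual constructions, including those of \citet{ks} and \citet{ball}, hide a chain of directions that a local query uncovers one link at a time. A linear solve is global, so we use two different tools. First, we show that any least-squares query has a valid answer whose solution and residual both put a constant fraction of their norm on two coordinates of opposite sign. This step uses the resolvent parametrization of \citet{minty}. Second, we eliminate those four coordinates in a way that preserves nonnegativity. What remains is the same problem on four fewer examples, and the hidden separator has deteriorated by a factor of only $1+O(1/\sqrt n)$.

\paragraph{Outline.}
Section~\ref{sec:main} fixes the model, states the main theorems and presents the adversary. Section~\ref{sec:applications} gives the consequences for linear programming and regression. Section~\ref{sec:motivation} explains the game behind the adversary and derives the lower bound from two statements about a single round.

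\section{Main Result}
\label{sec:main}

\paragraph{Notation.}
Vectors and matrices are set in lowercase and uppercase boldface. We write $\norm{\cdot}_p$ for the $\ell_p$-norm and omit the subscript when $p=2$. The standard basis vectors are $\be_i$, the all-ones vector is $\one$, and $[n]=\{1,\dots,n\}$. Inequalities between vectors hold entrywise, and a matrix is called nonnegative when all of its entries are. The symbols $\succ$ and $\succeq$ refer to the semidefinite order on symmetric matrices. The notation $\tilde O$ hides polylogarithmic factors.

\subsection{Problem statement}
A dataset consists of examples $\bx^{(1)},\dots,\bx^{(n)}\in\R^d$ of norm at most $1$, with labels $y^{(i)}\in\{\pm1\}$. Let $\bA\in\R^{n\times d}$ have rows $y^{(i)}\bx^{(i)}$. A vector $\bw$ is a \emph{separator} if $\bA\bw>\zero$. The data have \emph{margin} at least $\gamma$ if $\bA\bw^*\ge\gamma\one$ for some unit vector $\bw^*$.

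The learner knows $n$, $d$ and $\gamma$, and learns about $\bA$ only through updates. In one \emph{update} it chooses an $n\times n$ matrix $\bD\succeq0$, a number $\lambda\ge0$ with $\bD+\lambda\bI\succ0$, and vectors $\bg\in\R^n$ and $\bq\in\R^d$. It receives
\begin{equation}
\label{eq:update}
    \bw=(\bA^\top\bD\bA+\lambda\bI)^{-1}(\bA^\top\bg+\bq)
    \qquad\text{and}\qquad \bA\bw,
\end{equation}
where the pseudoinverse is used if the matrix is singular. All other computation is free, and $\bD$ need not be diagonal.

Taking $\bD=0$ and $\lambda=1$ gives products with $\bA$ and $\bA^\top$. With this choice and $\bq$ equal to the current iterate, $\bg=\be_i$ is a Perceptron step. Similarly, $\bg=2\bp_{t-1}-\bp_{t-2}$ is a step of the Optimistic Perceptron, where $\bp_t$ is its distribution over the examples. Nonzero $\bD$ gives ridge regression, reweighted least squares and Newton steps. In particular, \eqref{eq:update} contains the operation $(\bA^\top\bD\bA)^{-1}\bq$ that \citet{leesidford} count.

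Let $Q(n,\gamma)$ be the least number of updates with which a deterministic learner can find a separator for every dataset that has at most $n$ examples, dimension at most $n$ and margin at least $\gamma$.

\subsection{Pivoting Adversary}
Our main theorem limits how small a margin can be handled with a given number of updates.

\begin{theorem}
\label{thm:main}
Let $n\ge2\cdot10^5$, $d=\lfloor n/2\rfloor$ and $1\le T\le n/10$. For every deterministic learner that makes fewer than $T$ updates, there is a dataset of $n$ examples in $\R^d$ with $\bA^\top\bA=\bI$ and margin at least
\begin{equation}
\label{eq:margin}
    \frac{1}{640\,n^{3/4}}\exp\left(-\frac{2600\,T}{\sqrt n}\right)
\end{equation}
on which the output of the learner is not a separator.
\end{theorem}

\noindent We have not optimized the constants. Known algorithms match this bound, as we verify in Appendix~\ref{sec:upper}, and so we obtain the optimal number of updates.

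\begin{theorem}
\label{thm:complexity}
Let $n\ge2$. If $0<\gamma\le\frac1n$, then
\begin{equation*}
    Q(n,\gamma)=\Theta\left(\min\left\{n,\ \sqrt n\log\tfrac1\gamma\right\}\right).
\end{equation*}
If $\frac1n\le\gamma\le1$, then $Q(n,\gamma)$ is $\Omega(\min\{\gamma^{-2/3},\sqrt n\})$ and $\tilde O(\min\{\gamma^{-2/3},\sqrt n\})$.
\end{theorem}

\noindent The hard dataset is produced by Algorithm~\ref{alg:adversary}, which decides the column space of $\bA$ as late as possible. An update is passed to it as a query $(\bD,\bg)$ with $\bD\succ0$, and its answer $\bv$ plays the role of $\bA\bw$. It maintains a subspace $U$ that it has declared orthogonal to the columns of $\bA$, together with three nonnegative objects. The columns of $\bP$ are weightings of the examples, each of which certifies that no combination of past answers is positive. The vector $\bs\ge\one$ can still become the vector of margins of a separator. The columns of $\bM$ are spare margin vectors, used to repair $\bs$.

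\begin{algorithm}[H]
\caption{Pivoting Adversary}
\label{alg:adversary}
\begin{algorithmic}[1]
\State $U\gets\{\zero\}$, \ $\bs\gets\one$, \ $\bP,\bM\gets$ the first $n-1$ columns of $\bI_n$
\For{$t\gets0$ \textbf{to} $T-1$}
    \State Receive $(\bD,\bg)$, and form $\bG,\bH,\bh$ by \eqref{eq:reduced} and $I,J$ by \eqref{eq:eligible}
    \State Choose $\ba,\bb$ and pivots $i_+,i_-,j_+,j_-$ by Theorem~\ref{thm:spike}, with both bases standard
    \State Answer $\bv\gets\bG(\bg-\bP\bb)$
    \State $\bu\gets\bP\bb$, \ $U\gets U+\R\bu$ \Comment{record the residual}
    \State Make $\bs$ and each non-pivot column of $\bM$ orthogonal to $\bu$ \label{line:M}
    \Statex \hspace{3em} by adding a nonnegative multiple of $\bM\be_{j_+}$ or of $\bM\be_{j_-}$
    \State Make each non-pivot column of $\bP$ orthogonal to $\bv$ \label{line:P}
    \Statex \hspace{3em} by adding a nonnegative multiple of $\bP\be_{i_+}$ or of $\bP\be_{i_-}$
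    \State Delete the four pivot columns from both $\bP$ and $\bM$ \label{line:delete}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Applications}
\label{sec:applications}
Consider first the linear program
\begin{equation}
\label{eq:lp}
    \max_{\bw\in\R^d,\ \theta\in\R}\ \theta
    \qquad\text{subject to}\qquad \theta\one\le\bA\bw\le\one,\quad\theta\ge-1,
\end{equation}
where $\bA\in\R^{n\times d}$ has orthonormal columns. It has $2n+1$ constraints and is well conditioned. Its feasible region contains the ball of radius $\frac14$ around $(\zero,-\frac12)$ and lies within distance $\sqrt{n+1}$ of the origin. Let $\bB$ be its constraint matrix.

\begin{corollary}
\label{cor:lp}
Let $n$ be sufficiently large and $0<\epsilon\le\frac1n$. Suppose that a deterministic algorithm accesses $\bB$ through updates of the form \eqref{eq:update}, and always returns a feasible point of \eqref{eq:lp} whose objective error is less than $\epsilon$. Then it makes $\Omega(\min\{n,\sqrt n\log\frac1\epsilon\})$ updates in the worst case.
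\end{corollary}
\begin{proof}
We have $\bB=\bN\left(\begin{smallmatrix}\bA&0\\0&1\end{smallmatrix}\right)$ for a known matrix $\bN$ of full column rank. Hence $\bB^\top\bD\bB+\lambda\bI$ consists of a block $\bA^\top\bD'\bA+\lambda\bI$, a border $\bA^\top\bg'$ and a known corner entry, where $\bD'\succeq0$ and $\bg'$ are known and $\bD'+\lambda\bI\succ0$. By block elimination, an update for $\bB$ can be simulated with $O(1)$ updates for $\bA$.

If $\bA$ has margin at least $\epsilon$, then the optimal value is at least $\epsilon$. The returned point therefore has $\theta>0$, and $\bw$ is a separator. Apply Theorem~\ref{thm:main} with
\begin{equation}
\label{eq:T}
    T=\left\lfloor\min\left\{\tfrac n{10},\ \tfrac1{26000}\sqrt n\log\tfrac1\epsilon\right\}\right\rfloor .
\end{equation}
The margin \eqref{eq:margin} is then at least $\epsilon^{3/4}\epsilon^{1/10}/640$, which exceeds $\epsilon$ for large $n$.
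\end{proof}

Next consider $\ell_p$ regression, the problem of minimizing $\norm{\bA\bw-\br}_p$ for a known target $\br$. For $p=1$ and $p=\infty$, a constant-factor approximation takes $\tilde O(n^{1/3})$ least-squares solves \citep{chin,enevladu}. The exponent $\frac13$ originates with \citet{christiano}, who also showed that it is tight for their own algorithm. For fixed $1<p<\infty$, \citet{akps} use $\tilde O(n^{\abs{p-2}/(2p+\abs{p-2})})$ solves. A variant of our adversary, given in Appendix~\ref{sec:regression}, matches every one of these exponents.

\begin{theorem}
\label{thm:regression}
Let $1\le p\le\infty$, $\delta=\abs{\frac12-\frac1p}$, $n\ge2\cdot10^5$, $d=\lfloor n/2\rfloor$ and $1\le T\le n^{1/3}/24$. For every deterministic learner that makes fewer than $T$ updates, there is $\bA\in\R^{n\times d}$ with orthonormal columns on which its output $\bw$ satisfies
\begin{equation*}
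    \norm{\bA\bw-\be_1}_p\ge\frac12,
    \qquad\text{while}\qquad
    \min_{\bw'}\norm{\bA\bw'-\be_1}_p\le20480\,\frac{T^{1+\delta}}{n^{\delta}}.
\end{equation*}
\end{theorem}

\noindent Thus any constant-factor approximation requires $\Omega(n^{\delta/(1+\delta)})$ updates. The exponent equals $\frac{\abs{p-2}}{2p+\abs{p-2}}$ for finite $p$, and $\frac13$ for $p\in\{1,\infty\}$.

\section{Motivation - Keeping Both Outcomes Possible}
\label{sec:motivation}
Exactly one of two things holds for a subspace $L\subseteq\R^n$: it contains a positive vector, or it is orthogonal to some distribution over the coordinates. Algorithm~\ref{alg:adversary} keeps both outcomes possible for the column space of $\bA$. We first recast updates as a game about this subspace, and then bound what each round costs the adversary. Appendix~\ref{sec:details} translates the game back into datasets, and Appendix~\ref{sec:proofs} proves the two single-round theorems.

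\subsection{Least squares as a game}
In the \emph{subspace game}, a subspace $L\subseteq\R^n$ is hidden. A query is a pair $(\bD,\bg)$ with $\bD\succ0$. Its answer is the minimizer of $\frac12\bv^\top\bD\bv-\bg^\top\bv$ over $L$, which is the unique $\bv$ such that
\begin{equation}
\label{eq:answer}
    \bv\in L\qquad\text{and}\qquad\bg-\bD\bv\in L^\perp .
\end{equation}
However the weights are chosen, an answer reveals only one vector of $L$ and one vector of $L^\perp$.

We record the state of the game by a \emph{position} $(U,\bP,\bM)$. Here $U\subseteq\R^n$ is a subspace, the matrices $\bP,\bM\in\R^{n\times m}$ satisfy $\bP^\top\bM=\bI_m$, and the columns of $\bM$ lie in $U^\perp$. Define
\begin{equation*}
    V=(U+\range\bP)^\perp ,
\end{equation*}
and call $L$ \emph{compatible} with the position if $V\subseteq L\subseteq U^\perp$. If $\bP\bb\in U$, then $\bb=\bM^\top\bP\bb=\zero$. It follows that
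\begin{equation}
\label{eq:dim}
    \dim V=n-m-\dim U .
\end{equation}
Given a query $(\bD,\bg)$, let the columns of $\bZ$ be a basis of $U^\perp$ and set
\begin{equation}
\label{eq:reduced}
    \bG=\bZ(\bZ^\top\bD\bZ)^{-1}\bZ^\top,\qquad \bH=\bP^\top\bG\bP,\qquad \bh=\bP^\top\bG\bg .
\end{equation}
Theorem~\ref{thm:move} reduces the choice of an answer to a problem about $(\bH,\bh)$ in $\R^m$, in which the earlier rounds no longer appear.

\begin{theorem}
\label{thm:move}
The matrix $\bH$ is positive definite. Suppose that $\ba,\bb\in\R^m$ satisfy
\begin{equation}
\label{eq:split}
    \ba+\bH\bb=\bh\qquad\text{and}\qquad\inner{\ba,\bb}=0,
\end{equation}
and that $\bE,\bF\in\R^{m\times m'}$ satisfy
\begin{equation}
\label{eq:eliminate}
    \bE^\top\ba=\zero,\qquad\bF^\top\bb=\zero,\qquad\bE^\top\bF=\bI_{m'} .
\end{equation}
Then $(U',\bP',\bM')=(U+\R\bP\bb,\ \bP\bE,\ \bM\bF)$ is a position, and its subspace $V'$ contains $V$. The vector $\bv=\bG(\bg-\bP\bb)$ lies in $V'$, satisfies $\bP^\top\bv=\ba$, and is the answer to $(\bD,\bg)$ for every $L$ compatible with the new position.
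\end{theorem}

\noindent We call this step a \emph{move}. Since $U$ and $V$ only grow, a subspace compatible with the last position is consistent with every answer given. The next lemma lets us play against a learner from Section~\ref{sec:main}. Subscripts count the moves made so far.

\begin{lemma}
\label{lem:dataset}
Let $2T\le d$. Suppose that an adversary answers any $T$ successive queries by moves, and that $\dim V_t\ge2t+1$ throughout. For every deterministic learner that makes fewer than $T$ updates, there is a play of $T$ moves with the following property. Every $d$-dimensional subspace compatible with the final position is the range of some $\bA\in\R^{n\times d}$, with orthonormal columns, on which the output $\bw$ of the learner satisfies $\bA\bw\in V_T$.
\end{lemma}

\subsection{Bounding the cost of a move}
To keep $\bP$ and $\bM$ nonnegative, we need $\bE$ and $\bF$ to be nonnegative. This is cheap when each of $\ba$ and $\bb$ has one large positive entry and one large negative entry, since a small multiple of one of these then cancels any typical entry. Theorem~\ref{thm:spike} provides such a solution of \eqref{eq:split} for every $\bH$, with constants that do not depend on its condition number. The general bases are needed only for regression.

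\begin{theorem}
\label{thm:spike}
Let $m\ge10^5$, $\bH\succ0$ and $\bh\in\R^m$. Let $\{\bphi_i\}$ and $\{\bpsi_j\}$ be orthonormal bases of $\R^m$ such that each $\bphi_i$ is orthogonal to all but at most $m/100$ of the $\bpsi_j$. Let $I,J\subseteq[m]$ have at least $4m/5$ elements each. Then there are $\ba,\bb$ satisfying \eqref{eq:split} and indices $i_+,i_-\in I$ and $j_+,j_-\in J$ such that $\bphi_{i_+},\bphi_{i_-},\bpsi_{j_+},\bpsi_{j_-}$ are pairwise orthogonal and
\begin{equation}
\label{eq:spike}
    \pm\inner{\ba,\bphi_{i_\pm}}\ge\frac{\norm{\ba}}{16},\qquad
    \pm\inner{\bb,\bpsi_{j_\pm}}\ge\frac{\norm{\bb}}{16}.
\end{equation}
\end{theorem}

\noindent This is the source of the square root. Because $\norm{\bb}_1\le\sqrt m\norm{\bb}$, repairing all $m$ columns of $\bM$ takes only $O(\sqrt m)$ copies of a pivot column. If the pivots have average size, the total size grows by a factor $1+O(1/\sqrt m)$. We now make this precise by combining Theorems~\ref{thm:move} and~\ref{thm:spike}.

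\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho=1+1280/\sqrt n$. After $t\le T$ rounds of Algorithm~\ref{alg:adversary} there are $m=n-1-4t\ge n/2\ge10^5$ columns. We claim that at this time $(U,\bP,\bM)$ is a position, $\bP$ and $\bM$ are nonnegative, $\bs\in U^\perp$, $\bs\ge\one$, and
\begin{equation}
\label{eq:invariant}
    \norm{\bP^\top\bs}\le\rho^t\sqrt n,\qquad
    \one^\top\bM\one\le\rho^tn,\qquad
    \norm{\bz}^2\le640^2\,n(t+1)\rho^{4t},
\end{equation}
where $\bz=\bs+\rho^t\bM\one$. The claim is immediate for $t=0$. Assume it for $t$, and use primes for the values after one more round. The eligible pivots are
\begin{equation}
\label{eq:eligible}
\begin{aligned}
    I&=\left\{i:\ [\bP^\top\bs]_i^2\le\tfrac5m\norm{\bP^\top\bs}^2\right\},\\
    J&=\left\{j:\ \one^\top\bM\be_j\le\tfrac{10}m\one^\top\bM\one\ \text{ and }\ \bz^\top\bM\be_j\le\tfrac{10}m\bz^\top\bM\one\right\}.
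\end{aligned}
\end{equation}
By Markov's inequality each set has at least $4m/5$ elements. Theorem~\ref{thm:spike}, with both bases standard, therefore gives $\ba$, $\bb$ and four distinct pivots.

\emph{The round is a move.} Let $k$ be a non-pivot index. By \eqref{eq:spike}, we can choose $i(k)\in\{i_+,i_-\}$, $j(k)\in\{j_+,j_-\}$ and $\alpha_k,\beta_k\ge0$ such that
\begin{equation*}
    a_k+\alpha_ka_{i(k)}=0,\qquad b_k+\beta_kb_{j(k)}=0,\qquad
    \alpha_k\le\frac{16\abs{a_k}}{\norm{\ba}},\qquad \beta_k\le\frac{16\abs{b_k}}{\norm{\bb}}.
\end{equation*}
If $\ba$ or $\bb$ is zero, we take the corresponding multipliers to be zero. Thus $\norm{\balpha}\le16$ and $\norm{\bbeta}_1\le16\sqrt m$. Let $\bE$ and $\bF$ have columns $\be_k+\alpha_k\be_{i(k)}$ and $\be_k+\beta_k\be_{j(k)}$, one for each non-pivot $k$. These matrices are nonnegative, and they satisfy \eqref{eq:eliminate} because the pivots are distinct. Since $\bP^\top\bv=\ba$ and $\bM^\top\bu=\bb$, lines \ref{line:M}--\ref{line:delete} replace $\bP$ and $\bM$ by $\bP\bE$ and $\bM\bF$.

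In the same way, $\bs'=\bs+\tau\bM\be_j$, where $j\in\{j_+,j_-\}$ and $0\le\tau\le16\norm{\bP^\top\bs}$ are chosen so that $\inner{\bs',\bu}=\inner{\bP^\top\bs,\bb}+\tau b_j=0$. Hence $\bs'\in(U')^\perp$ and $\bs'\ge\one$.

\emph{The first two bounds in \eqref{eq:invariant}.} Rows $j_\pm$ of $\bE$ vanish, so
$\bP'^\top\bs'=\bE^\top(\bP^\top\bs+\tau\be_j)=\bE^\top\bP^\top\bs$. As $i_\pm\in I$,
\begin{equation*}
    \norm{\bP'^\top\bs'}\le\left(1+\norm{\balpha}\sqrt{5/m}\right)\norm{\bP^\top\bs}\le\rho\norm{\bP^\top\bs}.
\end{equation*}
As $j_\pm\in J$, and deleting columns can only decrease the sum of the entries,
\begin{equation*}
    \one^\top\bM'\one\le\left(1+\tfrac{10}m\norm{\bbeta}_1\right)\one^\top\bM\one\le\rho\,\one^\top\bM\one .
\end{equation*}

\emph{The third bound.} We have $\zero\le\bz'\le\rho(\bs'+\rho^t\bM'\one)\le\rho(\bz+\omega\br)$, where $\br$ is a convex combination of $\bM\be_{j_+}$ and $\bM\be_{j_-}$, and
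\begin{equation*}
    \omega=\tau+\rho^t\norm{\bbeta}_1\le32\rho^t\sqrt n .
\end{equation*}
The definition of $J$, together with $m\ge n/2$ and $\rho^t\bM\one\le\bz$, gives
\begin{equation*}
    \norm{\br}\le\norm{\br}_1\le20\rho^t
    \qquad\text{and}\qquad
    \inner{\bz,\br}\le\frac{20}{n\rho^t}\norm{\bz}^2 .
\end{equation*}
Expanding the square, we get
\begin{equation*}
    \norm{\bz'}^2\le\rho^2\left(\Big(1+\frac{1280}{\sqrt n}\Big)\norm{\bz}^2+640^2\,n\rho^{4t}\right)
    \le640^2\,n(t+2)\rho^{4t+4},
\end{equation*}
which completes the induction.

\emph{The dataset.} Since $\dim U_t\le t$, equation \eqref{eq:dim} gives $3t+1\le\dim V_t\le4t+1$, so Lemma~\ref{lem:dataset} applies. At the end of the play,
\begin{equation*}
    \dim(V_T+\R\bs)\le4T+2\le d\le n-T\le\dim U_T^\perp .
\end{equation*}
Some compatible subspace of dimension $d$ therefore contains $\bs$. Let $\bA$ be the matrix that the lemma provides for it. Its columns are orthonormal, so its rows have norm at most $1$. The unit vector $\bw^*=\bA^\top\bs/\norm{\bs}$ satisfies $\bA\bw^*=\bs/\norm{\bs}\ge\one/\norm{\bs}$. Using $T+1\le\sqrt n\,e^{T/\sqrt n}$, we find
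\begin{equation*}
    \norm{\bs}\le\norm{\bz}\le640\sqrt{n(T+1)}\,\rho^{2T}\le640\,n^{3/4}e^{2600T/\sqrt n},
\end{equation*}
which gives the margin \eqref{eq:margin}. Finally, the output $\bw$ has $\bA\bw\in V_T$, so $\bA\bw$ is orthogonal to every column of $\bP$. These columns are nonnegative, and they are nonzero because $\bP^\top\bM=\bI$. Hence $\bA\bw$ is not positive.
\end{proof}

\section{Conclusion}
Each faster algorithm for linear separation has raised the question of whether still fewer updates would do. We have answered it for deterministic learners whose updates are arbitrary weighted least-squares solves. For margins above $n^{-3/4}$, such updates gain at most logarithmic factors over matrix-vector products. For margins below $1/n$, the better of the classical barrier method and reading the data is optimal up to a constant. Our bounds do not apply to algorithms that inspect the entries of $\bA$ free of charge. They also rely on an adaptive adversary, and we leave open whether randomization can reduce the number of solves.

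\newpage
\appendix

\section{Algorithmic details}
\label{sec:details}
We first show how the adversary answers the updates of a learner, and then describe the learners that match the lower bound.

\subsection{Adversary update}
\begin{proof}[Proof of Lemma~\ref{lem:dataset}]
Pad the learner so that it makes exactly $T$ updates, the last of which has $\bD=0$, $\lambda=1$, $\bg=\zero$ and $\bq$ equal to its output. After $t$ updates we will have a subspace $W\subseteq\R^d$ with $\dim W\le2t$ and a linear isometry $\iota$ from $W$ into $V_t$. Initially $W=\{\zero\}$.

Let $(\bD,\lambda,\bg,\bq)$ be update number $t$. Extend $\iota$ to $W+\R\bq$, keeping its values in $V_{t-1}$. This is possible because $\dim V_{t-1}\ge2t-1$. Give the adversary the query $(\bD+\lambda\bI,\ \bg+\iota\bq)$, and let $\bv\in V_t$ be its answer. If $\bv$ is not in the image of $\iota$, extend $\iota$ by one more dimension so that its image is enlarged by $\R\bv$. This is possible because $2t\le d$. Return $\bw=\iota^{-1}\bv$ and $\bv$ to the learner.

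Now let $L$ be a $d$-dimensional subspace compatible with the final position. Since $V_T\subseteq L$, the map $\iota$ extends to an isometry $\bA$ from $\R^d$ onto $L$. For each update, $\bv=\bA\bw$ and $\iota\bq=\bA\bq$, so \eqref{eq:answer} gives
\begin{equation*}
    \bA^\top\big(\bg+\bA\bq-(\bD+\lambda\bI)\bA\bw\big)=\zero .
\end{equation*}
As $\bA^\top\bA=\bI$, this is \eqref{eq:update}. The learner is deterministic, so its run on $\bA$ is the one we simulated. The answer to the last update is $\bA$ times the output, and it lies in $V_T$.
\end{proof}

\subsection{Learner update}
\label{sec:upper}
\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
We begin with three upper bounds. First, $n$ updates with $\bD=0$, $\lambda=1$, $\bg=\be_i$ and $\bq=\zero$ reveal $\bA$, so $Q(n,\gamma)\le n$.

Second, \citet[Theorem~1.2]{kos} give a deterministic algorithm that, for a matrix with rows of norm at most $1$, solves $\max_{\norm{\bw}\le1}\min_i[\bA\bw]_i$ to additive error $\epsilon$ with $\tilde O(\epsilon^{-2/3})$ products by $\bA$ and $\bA^\top$. Taking $\epsilon=\gamma/2$ gives $Q(n,\gamma)=\tilde O(\gamma^{-2/3})$.

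Third, we use the standard guarantee for the barrier method \citep[Section~2.4]{renegar01}. Suppose that a convex domain of diameter at most $R$ has a $\nu$-self-concordant barrier and contains a ball of radius $r$ around a known point. Then $O(\sqrt\nu\log\frac{\nu R}{\epsilon r})$ Newton steps optimize a linear function to within $\epsilon$ times its range on the domain. We maximize $\theta$ over the domain of
\begin{equation*}
    -\log(1-\norm{\bw}^2)-\log(\theta+3)-\sum_{i=1}^n\log([\bA\bw]_i-\theta).
\end{equation*}
Here $\nu=O(n)$ and $R\le5$, and we may take $r=\frac12$ around $(\zero,-2)$. The range of $\theta$ is at most $4$, so $\epsilon=\gamma/8$ yields a point with $\theta>0$, and hence a separator. The $\bw$-block of the Hessian is $\bA^\top\bD\bA+\lambda\bI+\lambda^2\bw\bw^\top$, where $\lambda=2/(1-\norm{\bw}^2)$ and $\bD$ is diagonal with entries $([\bA\bw]_i-\theta)^{-2}$. Its border is $-\bA^\top\bD\one$. By block elimination and the Sherman--Morrison formula, a Newton step costs $O(1)$ updates. Thus $Q(n,\gamma)=O(\sqrt n\log\frac n\gamma)$. Together, the three bounds give both upper bounds in the theorem.

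For the lower bounds, note that $Q(n,\gamma)\ge1$, because no vector separates both $\bA$ and $-\bA$. This covers every case in which the claimed bound is at most an absolute constant. For $\gamma\le\frac1n$ and large $n$, apply Theorem~\ref{thm:main} with $T$ given by \eqref{eq:T} for $\epsilon=\gamma$. As noted there, the margin is at least $\gamma$. For $\gamma\ge\frac1n$, apply it with $n'=\lfloor\min\{n,c\gamma^{-4/3}\}\rfloor$ examples and $T=\lfloor\sqrt{n'}\rfloor$. The margin \eqref{eq:margin} is at least $\gamma$ when the absolute constant $c>0$ is small enough.
\end{proof}

\section{Lower bound proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:move}}
The matrix $\bG$ is positive semidefinite with kernel $U$. We saw above \eqref{eq:dim} that $\bP\bb\in U$ only if $\bb=\zero$. Hence $\bH\succ0$.

The new triple is a position, because $\bP'^\top\bM'=\bE^\top\bF=\bI$, the columns of $\bM\bF$ lie in $U^\perp$, and $(\bM\bF)^\top\bP\bb=\bF^\top\bb=\zero$. Also $U'+\range\bP'\subseteq U+\range\bP$, so $V\subseteq V'$.

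The vector $\bv$ lies in $\range\bZ=U^\perp$, and $\bP^\top\bv=\bh-\bH\bb=\ba$. It follows that
\begin{equation*}
    \inner{\bv,\bP\bb}=\inner{\ba,\bb}=0
    \qquad\text{and}\qquad
    \bP'^\top\bv=\bE^\top\ba=\zero ,
\end{equation*}
so $\bv\in V'$. Next, $\bZ^\top\bD\bG=\bZ^\top$ implies $\bZ^\top(\bg-\bP\bb-\bD\bv)=\zero$, and therefore $\bg-\bD\bv\in\bP\bb+U\subseteq U'$. If $V'\subseteq L\subseteq(U')^\perp$, both conditions in \eqref{eq:answer} hold. \qed

\subsection{Proof of Theorem~\ref{thm:spike}}
For $\kappa>0$, the symmetric matrix $\bK=\bH(\bH+\kappa\bI)^{-1}$ satisfies $0\prec\bK\prec\bI$. Its trace decreases continuously from $m$ to $0$ as $\kappa$ grows. Fix $\kappa$ so that $\tr\bK=m/2$, and let $\bc=\kappa(\bH+\kappa\bI)^{-1}\bh$.

The $m$ numbers $\inner{\bphi_i,\bK\bphi_i}$ lie in $[0,1]$ and have mean $\frac12$, so at least $m/3$ of them are at least $\frac14$. The same holds for the numbers $\inner{\bpsi_j,(\bI-\bK)\bpsi_j}$. Call the corresponding basis vectors \emph{heavy}. We choose $\bphi_{i_+},\bphi_{i_-},\bpsi_{j_+},\bpsi_{j_-}$ in this order, requiring of each new vector $\bo$ that
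\begin{enumerate}
    \item[(i)] it is heavy, and its index lies in $I$ or $J$ as appropriate;
    \item[(ii)] it is orthogonal to the vectors already chosen;
    \item[(iii)] $\abs{\inner{\bc,\bo}}\le\norm{\bc}/40$, and $\abs{\inner{\bK\bo',\bo}}\le1/40$ for each $\bo'$ already chosen.
\end{enumerate}
At least $m/3-m/5$ vectors satisfy (i). Condition (ii) excludes at most $m/50+1$. By Parseval's identity and $\norm{\bK\bo'}\le1$, each of the at most four inequalities in (iii) excludes at most $1600$. Since $m/3-m/5-m/50>6401$, the choice is always possible.

Let $\br=\bphi_{i_+}-\bphi_{i_-}-\bpsi_{j_+}+\bpsi_{j_-}$, so that $\norm{\br}=2$. For $\mu\ge0$, define $\ba$ and $\bb$ by
\begin{equation*}
    \ba=\bc+\mu\bK\br,\qquad\kappa\bb=\bc-\mu(\bI-\bK)\br .
\end{equation*}
Because $\bH(\bI-\bK)=\kappa\bK$, we have $\ba+\bH\bb=(\bI+\bH/\kappa)\bc=\bh$ for every $\mu$. The inner product $\inner{\ba,\kappa\bb}$ is a quadratic in $\mu$. Its value at zero is $\norm{\bc}^2\ge0$, and its leading coefficient is $-\br^\top\bK(\bI-\bK)\br<0$. It therefore has a root $\mu\ge0$, which we fix. This gives \eqref{eq:split}.

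Since $\ba-\kappa\bb=\mu\br$ and $\ba$ is orthogonal to $\bb$,
\begin{equation*}
    \norm{\ba}^2+\norm{\kappa\bb}^2=\norm{\ba+\kappa\bb}^2=4\mu^2 .
\end{equation*}
Moreover $2\bc=(\ba+\kappa\bb)-\mu(2\bK-\bI)\br$, and $2\bK-\bI$ has operator norm at most $1$. So each of $\ba$, $\kappa\bb$ and $\bc$ has norm at most $2\mu$. By (i) and (iii),
\begin{equation*}
    \pm\inner{\ba,\bphi_{i_\pm}}\ge\mu\left(\frac14-\frac3{40}\right)-\frac{\norm{\bc}}{40}\ge\frac\mu8\ge\frac{\norm{\ba}}{16}.
\end{equation*}
By (ii), any two distinct chosen vectors satisfy $\inner{(\bI-\bK)\bo',\bo}=-\inner{\bK\bo',\bo}$. The same computation then gives $\pm\inner{\kappa\bb,\bpsi_{j_\pm}}\ge\mu/8\ge\norm{\kappa\bb}/16$. \qed

\subsection{Proof of Theorem~\ref{thm:regression}}
\label{sec:regression}
Let $p'$ be the exponent conjugate to $p$. The adversary will end with a vector $\bs\in U_T^\perp$ close to $\be_1$ in $\ell_p$, which shows that the optimum is small. It will also have a vector $\bp\in V_T^\perp$ of small $\ell_{p'}$-norm, which shows that the residual of the learner is large. Nonnegativity is not needed here, so each side uses one pivot per round.

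\paragraph{Initial position.}
Let $k$ be the largest power of two not exceeding $n/(200T)$. Then $k\ge n/(400T)\ge2$. From the coordinates $2,\dots,n$, form $\lfloor(n-2)/k\rfloor$ disjoint blocks of size $k$. Between $1$ and $k$ coordinates are left over. The \emph{live} coordinates are initially coordinate $1$ and those in the blocks. At all times we index the columns of $\bP$ and $\bM$ by the live coordinates, and identify $\R^m$ with the vectors in $\R^n$ supported on them.

Let $\bphi_1=\bpsi_1=\be_1$. If $p\ge2$, let the $\bphi_i$ be the standard basis on each block, and let the $\bpsi_j$ be a Hadamard basis of the block, with entries $\pm1/\sqrt k$. If $p<2$, exchange the two roles. For $i,j\ne1$, the norms $\Phi=\norm{\bphi_i}_{p'}$ and $\Psi=\norm{\bpsi_j}_p$ do not depend on the index, and in both cases
\begin{equation*}
    \Phi\Psi=k^{-\delta}.
\end{equation*}
Two such vectors $\bphi_i$ and $\bpsi_j$ are orthogonal exactly when they belong to different blocks.

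Set $\eta=32\,T^{1/p'}\Phi$ and $U_0=\{\zero\}$. Let $\bP_0\be_1=\bM_0\be_1=\be_1$. For every other live coordinate $i$, let $\bP_0\be_i=\be_i/\eta$ and $\bM_0\be_i=\eta\be_i$. This is a position.

\paragraph{Moves.}
Each move will remove two blocks, so $1+2kt\le n-m\le3kT\le3n/200$ after $t$ moves. In particular $m\ge n/2\ge10^5$ and $k\le m/100$, so the live parts of the two bases satisfy the hypothesis of Theorem~\ref{thm:spike}.

Move number $t$ will produce vectors $\balpha_t,\bbeta_t$ of norm at most $16$. Before it, let $I$ and $J$ consist of the live indices $i\ne1$ and $j\ne1$ for which, respectively,
\begin{equation}
\label{eq:light}
    \sum_{\ell<t}\inner{\balpha_\ell,\bphi_i}^2\le\frac{3072\,T}{n}
    \qquad\text{and}\qquad
    \sum_{\ell<t}\inner{\bbeta_\ell,\bpsi_j}^2\le\frac{3072\,T}{n}.
\end{equation}
Each left-hand side sums to at most $256\,T$ over the live indices. So each set omits at most $n/12+1\le m/5$ of them. Apply Theorem~\ref{thm:spike}, write $i_t=i_+$ and $j_t=j_+$, and define
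\begin{equation*}
    \balpha_t=\frac{\ba}{\inner{\ba,\bphi_{i_t}}},\qquad\bbeta_t=\frac{\bb}{\inner{\bb,\bpsi_{j_t}}},
\end{equation*}
each taken to be zero if its numerator is zero. By \eqref{eq:spike}, both have norm at most $16$. Remove the two distinct blocks that contain $i_t$ and $j_t$. For $\bz$ supported on the remaining live coordinates, let
\begin{equation*}
    \bE_t\bz=\bz-\inner{\balpha_t,\bz}\bphi_{i_t},\qquad
    \bF_t\bz=\bz-\inner{\bbeta_t,\bz}\bpsi_{j_t}.
\end{equation*}
Then $\inner{\ba,\bE_t\bz}=\inner{\bb,\bF_t\bz}=0$. Also $\inner{\bE_t\bz,\bF_t\bz'}=\inner{\bz,\bz'}$, because the two removed blocks and the remaining coordinates are pairwise disjoint. Thus \eqref{eq:eliminate} holds, and Theorem~\ref{thm:move} gives a move.

\paragraph{Final witnesses.}
Applying the maps from right to left, we have
\begin{equation*}
    \bE_1\cdots\bE_T\be_1=\be_1+\sum_{t=1}^T\xi_t\bphi_{i_t},
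    \qquad\text{where}\qquad
    \xi_t=-\inner{\balpha_t,\be_1}-\sum_{\ell>t}\xi_\ell\inner{\balpha_t,\bphi_{i_\ell}}.
\end{equation*}
By \eqref{eq:light} and $T\le n^{1/3}/24$,
\begin{equation*}
    \sum_{\ell>t}\abs{\inner{\balpha_t,\bphi_{i_\ell}}}\le T\sqrt{3072\,T/n}\le\frac12 .
\end{equation*}
Backward induction on $t$ now gives $\abs{\xi_t}\le16+\frac12\cdot32=32$. In the same way, $\bF_1\cdots\bF_T\be_1=\be_1+\sum_t\zeta_t\bpsi_{j_t}$ with $\abs{\zeta_t}\le32$. Define
\begin{equation*}
    \bp=\bP_T\be_1=\be_1+\frac1\eta\sum_{t=1}^T\xi_t\bphi_{i_t}\in V_T^\perp,
    \qquad
    \bs=\bM_T\be_1=\be_1+\eta\sum_{t=1}^T\zeta_t\bpsi_{j_t}\in U_T^\perp .
\end{equation*}
The terms of each sum have disjoint supports. Hence $\inner{\bp,\be_1}=1$ and $\norm{\bp}_{p'}\le1+32\,T^{1/p'}\Phi/\eta=2$. Using $k\ge n/(400T)$ and $\delta\le\frac12$, we also get
\begin{equation}
\label{eq:opt}
    \norm{\bs-\be_1}_p\le32\,\eta\,T^{1/p}\Psi=1024\,Tk^{-\delta}\le20480\,T^{1+\delta}n^{-\delta}.
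\end{equation}

By \eqref{eq:dim}, $\dim V_t\ge1+2kt-t\ge2t+1$, so Lemma~\ref{lem:dataset} applies. Since
\begin{equation*}
    \dim(V_T+\R\bs)\le3n/200+1\le d\le n-T\le\dim U_T^\perp,
\end{equation*}
some compatible subspace of dimension $d$ contains $\bs$. Let $\bA$ be the matrix that the lemma provides for it. Then \eqref{eq:opt} bounds the optimal residual. The output of the learner satisfies $\bA\bw\in V_T$, and H\"older's inequality gives
\begin{equation*}
    1=\inner{\bp,\be_1-\bA\bw}\le2\norm{\bA\bw-\be_1}_p .
\end{equation*}
This proves the theorem. \qed

\end{document}
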